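\documentclass{amsart}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Sectorial matrix polynomials whose numerical range is the whole plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider matrix polynomials in which every coefficient has its numerical range in some sector with vertex $0$ and angle $\beta<\pi$. For each degree and each size we find all $\beta$ for which the numerical range of the polynomial can equal $\CC$ although the coefficients have no common isotropic vector. This never happens in degree one or in size at most four. In size at least seven the least such angle is $\pi/2$ for quadratics and $\pi/3$ for cubics. From degree four on there are $5\times5$ examples with semidefinite coefficients.

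We also solve the problem, in unrestricted size, when each sector is centred on a prescribed real half-axis. The threshold is $\pi/q$ if the word of sign changes is balanced and has least period $q$, and it is $0$ otherwise.
\end{abstract}

\maketitle

\section{Introduction}

For $A\in\CC^{N\times N}$ we write $W(A)=\{x^*Ax: x^*x=1\}$ and $\re A=(A+A^*)/2$. The \emph{numerical range} of a matrix polynomial
$$P(\lambda)=A_0+\lambda A_1+\dots+\lambda^dA_d,\qquad A_0,\dots,A_d\in\CC^{N\times N},$$
is the closed set
$$W(P)=\{\lambda\in\CC: x^*P(\lambda)x=0\text{ for some }x\neq0\},$$
see \cite{LR94}. We refer to $N$ as the \emph{size} of $P$. A vector $x\ne0$ with $x^*A_jx=0$ for all $j$ is a \emph{common isotropic vector}, and its existence gives $W(P)=\CC$ for a trivial reason. We call $P$ \emph{exceptional} if $W(P)=\CC$ and there is no such vector.

For $0\leq\beta\leq\pi$ put
$$S_\beta=\{re^{it}: r\geq0,\ |t|\leq\beta/2\}.$$
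A matrix $A$ is \emph{$\beta$-sectorial} if $W(A)\subset\omega S_\beta$ for some $\omega$ with $|\omega|=1$. The direction $\omega$ may differ from one coefficient to another. Semidefinite matrices of either sign are $0$-sectorial, and matrices with $\re A\geq0$ are $\pi$-sectorial.

Koval and Pagacz \cite{KP22} asked which assumptions on the coefficients exclude exceptional polynomials. Answering a question of Mehl, Mehrmann and Wojtylak \cite{MMW21}, they excluded them among pencils of size $N>2$ with $\re A_0,\re A_1\geq0$ (Theorem 2.2 of \cite{KP22}). They also excluded them among quadratics with semidefinite coefficients of arbitrary signs (Proposition 4.1 there), and gave an exceptional $3\times3$ quadratic with indefinite Hermitian coefficients. Their two positive results concern $(d,\beta)=(1,\pi)$ and $(d,\beta)=(2,0)$. We are not aware of earlier work on wider sectors for quadratics, or on coefficients of mixed signs in higher degree. The aim of this paper is to find exactly how far the degree and the angle can be increased.

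The proofs lead to a question about arcs which move along a circle with distinct integer speeds: do they ever lie in one open half-circle? For points in place of arcs this is the open half-plane version of the lopsidedness of Forsg\aa rd and Johansson \cite{FJ15}. We borrow from them the name, the description by a zonotope and the idea of looking at triples of points. Runners with distinct speeds were studied in \cite{DT15} and \cite{Hru20}. In particular, Hrube\v{s} \cite{Hru20} observes that many runners can avoid ever meeting in a half-circle, and he bounds their discrepancy by averaging over time. Here we need exact answers for a few runners.

The rest of the paper has three sections. In Section \ref{reduction} we show that $\diag(1,\lambda,\lambda^2,-\lambda^3,\lambda^4)$ is exceptional. Then we reduce the problem for $\beta<\pi$ to moving arcs, keeping track of the size.

In Section \ref{degree} we determine all triples $(d,N,\beta)$ with $\beta<\pi$ which admit an exceptional polynomial with $\beta$-sectorial coefficients (Theorem \ref{table}). It follows that the result of \cite{KP22} on semidefinite coefficients extends to degree three in every size and to size four in every degree, and fails in all remaining cases.

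In Section \ref{signs} we prescribe signs $\epsilon_j$ and assume $W(\epsilon_jA_j)\subset S_\beta$, again with $\beta<\pi$. We find the critical angle of every sign pattern, with no restriction on the size (Theorem \ref{words}). For semidefinite coefficients, only about $2d^3/\pi^2$ of the $2^{d+1}$ patterns exclude exceptional polynomials.

\section{Matrix polynomials with sectorial coefficients}\label{reduction}

We begin with the example which limits any extension of Proposition 4.1 of \cite{KP22}.

\begin{example}\label{quartic}
The polynomial $P(\lambda)=\diag(1,\lambda,\lambda^2,-\lambda^3,\lambda^4)$ has semidefinite coefficients and is exceptional.
\end{example}

\begin{proof}
Let $\xi=\re\lambda$, so that $|\lambda|^2-2\xi\lambda+\lambda^2=0$. Then $x^*P(\lambda)x=0$ for
$$x=(|\lambda|,\sqrt{-2\xi},1,0,0)^T\ \text{ if }\xi\leq0,\qquad x=(0,0,|\lambda|,\sqrt{2\xi},1)^T\ \text{ if }\xi\geq0.$$
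Hence $W(P)=\CC$. Since $A_0+A_1+A_2-A_3+A_4=I$, there is no common isotropic vector.
\end{proof}

We will see that direct sums of monomials are the only examples one has to consider. The reason is the following standard fact.

\begin{proposition}\label{kernel}
If $A$ is $\beta$-sectorial with $\beta<\pi$ and $x^*Ax=0$, then $Ax=A^*x=0$.
\end{proposition}

\begin{proof}
We may assume that $W(A)\subset S_\beta$. Write $A=H+iG$ with $H,G$ Hermitian and take $\tau>\tan(\beta/2)$. Both matrices $\tau H\pm G$ are positive semidefinite, and their quadratic forms vanish at $x$. So both annihilate $x$, which gives $Hx=Gx=0$.
\end{proof}

By a \emph{configuration} we mean a finite nonempty set $K$ of nonnegative integers, called \emph{exponents}, together with closed arcs
$$\Gamma_k=\{e^{i(\phi_k+t)}:|t|\leq\beta_k/2\},\qquad \phi_k\in\RR,\quad 0\leq\beta_k<\pi,\quad k\in K.$$
The arc $\Gamma_k$ is \emph{wide} if $\beta_k>0$. The \emph{weight} of the configuration is $|K|$ plus the number of wide arcs. A configuration is \emph{lopsided} if for some $\theta,\psi\in\RR$ all the arcs $e^{i(k\theta+\psi)}\Gamma_k$ lie in the open right half-plane. Equivalently, there are real numbers $\theta,\psi,t_k$ such that
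\begin{equation}\label{lop}
t_k\equiv\phi_k+k\theta+\psi\pmod{2\pi},\qquad |t_k|<w_k:=\frac{\pi-\beta_k}{2},\qquad k\in K.
\end{equation}
Finally, let $R_0$ be the $1\times1$ matrix $[1]$, and let
$$R_\beta=\begin{bmatrix}\cos(\beta/2)&-\sin(\beta/2)\\ \sin(\beta/2)&\cos(\beta/2)\end{bmatrix},\qquad 0<\beta<\pi.$$
This matrix is normal with eigenvalues $e^{\pm i\beta/2}$, so $W(R_\beta)\subset S_\beta$.

\begin{theorem}\label{model}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item Let $P(\lambda)=\sum_{j=0}^d\lambda^jA_j$ be exceptional of size $N$, and let $W(A_j)\subset\omega_jS_\beta$, where $|\omega_j|=1$ and $\beta<\pi$. Then there is a configuration which is not lopsided, has weight at most $N$, and satisfies $K\subset\{0,\dots,d\}$ and $\Gamma_k\subset\omega_kS_\beta$ for $k\in K$.
\item If a configuration is not lopsided, then
$$M(\lambda)=\bigoplus_{k\in K}e^{i\phi_k}\lambda^kR_{\beta_k}$$
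is exceptional, and its size is the weight of the configuration.
\end{enumerate}
\end{theorem}

\begin{proof}
a) We rescale $P$ near $\lambda=0$, as in the Newton polygon method. Put
$$V_0=\CC^N,\qquad V_{k+1}=V_k\cap\ker A_k,\qquad E_k=V_k\ominus V_{k+1},\qquad k=0,\dots,d.$$
As there is no common isotropic vector, $V_{d+1}=\{0\}$. Hence $\CC^N$ is the orthogonal sum of the spaces $E_k$ with $k\in K:=\{k:E_k\neq\{0\}\}$. Denote by $(A_j)_{kl}$ the blocks of $A_j$ in this decomposition.

For $l>j$ we have $E_l\subset\ker A_j$, and $\ker A_j=\ker A_j^*$ by Proposition \ref{kernel}. Thus $(A_j)_{kl}=0$ whenever $\max(k,l)>j$. Let $B_k=(A_k)_{kk}$. If $x\in E_k$ and $x^*A_kx=0$, then $x\in V_{k+1}$ by the same proposition, so $x=0$. Therefore $W(B_k)$ is a compact connected subset of $\omega_kS_\beta\setminus\{0\}$, and
$$\Gamma_k=\{z/|z|:z\in W(B_k)\}$$
is a closed arc in $\omega_kS_\beta$. It can be wide only if $\dim E_k\geq2$. So these arcs form a configuration of weight at most $N$.

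Suppose that it is lopsided, with parameters $\theta,\psi$. For $r>0$ let $D_r=\bigoplus_{k\in K}r^{-k/2}I_{E_k}$. The $(k,l)$ block of $D_rP(re^{i\theta})D_r$ equals
$$\sum_{j\geq\max(k,l)}r^{\,j-(k+l)/2}e^{ij\theta}(A_j)_{kl},$$
and the exponent of $r$ is positive unless $j=k=l$. Hence
$$\lim_{r\to0}e^{i\psi}D_rP(re^{i\theta})D_r=\bigoplus_{k\in K}e^{i(k\theta+\psi)}B_k.$$
The limit has a positive definite real part. So $\re\big(e^{i\psi}P(re^{i\theta})\big)$ is positive definite for small $r$, and $re^{i\theta}\notin W(P)$. This is a contradiction.

b) Let $\lambda=re^{i\theta}\neq0$. The matrix $M(\lambda)$ is normal, and its eigenvalues are positive multiples of the endpoints of the arcs $e^{ik\theta}\Gamma_k$. Consider an open half-plane with $0$ on its boundary. If it contains both endpoints of an arc shorter than $\pi$, then it contains the arc. So no such half-plane contains all the eigenvalues. Hence $0$ lies in their convex hull, which is the numerical range of the matrix $M(\lambda)$. This shows that $\lambda\in W(M)$, and $W(M)=\CC$ because $W(M)$ is closed.

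By Proposition \ref{kernel}, a common isotropic vector would lie in the kernel of every coefficient of $M$. This is impossible, since the matrices $R_{\beta_k}$ are invertible.
\end{proof}

\section{Matrix polynomials of given degree and size}\label{degree}

The following real quadratics and cubics will turn out to be extremal.

\begin{example}\label{extremal}
The five polynomials below are exceptional, and their coefficients are $\beta$-sectorial.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|l}
d&N&\beta&P(\lambda)\\ \hline
2&5&2\pi/3&R_\beta\oplus\lambda R_\beta\oplus[-\lambda^2]\\
2&6&\pi/2&R_\beta\oplus\lambda R_\beta\oplus(-\lambda^2R_\beta)\\
3&5&2\pi/3&[1]\oplus\lambda R_\beta\oplus[-\lambda^2]\oplus[\lambda^3]\\
3&6&2\pi/5&R_\beta\oplus\lambda R_\beta\oplus[-\lambda^2]\oplus[\lambda^3]\\
3&7&\pi/3&R_\beta\oplus\lambda R_\beta\oplus[-\lambda^2]\oplus\lambda^3R_\beta
\end{array}
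$$
\end{example}

\begin{proof}
Each polynomial has the form of Theorem \ref{model}b), with $\phi_2=\pi$ and all other $\phi_k$ equal to $0$. So it suffices to show that \eqref{lop} has no solution. For a solution, $X=t_0-2t_1+t_2$ is an odd multiple of $\pi$.

Both quadratics satisfy $\beta_0+2\beta_1+\beta_2=2\pi$. Thus $|X|<w_0+2w_1+w_2=\pi$, which is impossible.

For the cubics, $Y=t_1-2t_2+t_3$ is a multiple of $2\pi$ and $|Y|<2\pi$, so $Y=0$. All three satisfy $2\beta_0+3\beta_1+\beta_3=2\pi$. Hence
$$2\pi\leq|2X+Y|=|2t_0-3t_1+t_3|<2w_0+3w_1+w_3=2\pi,$$
which is impossible as well.
\end{proof}

For the converse we need sufficient conditions for lopsidedness. Let $L:\RR^K\to\RR^s$ be a linear map such that $L(\ZZ^K)=\ZZ^s$ and $\ker L$ consists of the vectors $(k\theta+\psi)_{k\in K}$. A vector $v$ lies in $\ker L+2\pi\ZZ^K$ exactly when $Lv\in2\pi\ZZ^s$. Therefore \eqref{lop} is solvable if and only if
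\begin{equation}\label{gale}
L\phi\in\{Lt:|t_k|<w_k\text{ for }k\in K\}+2\pi\ZZ^s.
\end{equation}
The set in braces is an open zonotope, as in Section 4 of \cite{FJ15}.

\begin{proposition}\label{three}
A configuration with at most two exponents is lopsided. A configuration with three exponents $j<k<l$ is lopsided if $\beta_j+2\beta_k+\beta_l<2\pi$.
\end{proposition}

\begin{proof}
With at most two exponents we can choose $\theta,\psi$ so that all $t_k=0$. With three exponents write $k-j=gm$ and $l-k=gn$, where $g,m,n$ are positive integers and $m,n$ are coprime. Apply \eqref{gale} with $Lt=nt_j-(m+n)t_k+mt_l$. The zonotope is an open interval of half-length
$$nw_j+(m+n)w_k+mw_l\geq w_j+2w_k+w_l>\pi,$$
so it meets every class modulo $2\pi$.
\end{proof}

The next proposition says that four runners with distinct integer speeds always gather in an open half-circle. By Example \ref{quartic}, five need not.

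\begin{proposition}\label{four}
A configuration with four exponents and no wide arc is lopsided.
\end{proposition}

\begin{proof}
Suppose not, and put $z_k=e^{i(\phi_k+k\theta)}$. We ignore the finitely many $\theta\in[0,2\pi)$ for which two of these points are equal or opposite. For every other $\theta$, the origin lies in the convex hull of the four points, and hence in the interior of a triangle spanned by three of them. Let $z$ be the fourth point. Then $-z$ lies in the cone spanned by two vertices of that triangle. So the origin lies in at least two of the four triangles.

For a triple $T\subset K$ let $U_T$ be the set of those $\theta$ for which the corresponding triangle contains $0$. With $\mu$ denoting the normalized Lebesgue measure on $\RR/2\pi\ZZ$, we obtain
\begin{equation}\label{sumtriples}
\sum_T\mu(U_T)\geq2.
\end{equation}

Fix a triple $T=\{j<k<l\}$, take $g,m,n$ as in the previous proof, and use the variable $\vartheta=g\theta$. This substitution preserves $\mu$. The triangle contains $0$ if and only if the three signs
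$$\sgn\sin(\phi_k-\phi_j+m\vartheta),\qquad \sgn\sin(\phi_l-\phi_k+n\vartheta),\qquad \sgn\sin(\phi_j-\phi_l-(m+n)\vartheta)$$
agree. Exactly two of the frequencies $m,n,m+n$ are odd. The shift $\vartheta\mapsto\vartheta+\pi$ reverses the two signs with odd frequencies and keeps the third. Thus $U_T$ and its shift are disjoint, and on both of them the two signs with odd frequencies agree.

It follows that $\mu(U_T)\leq1/2$. In the case of equality these two signs agree almost everywhere. Then they have the same number of jumps, so the two odd frequencies coincide. This means that $m=n=1$, that is, $T$ is an arithmetic progression. But the two triples which contain the two smallest exponents cannot both be arithmetic progressions. So the sum in \eqref{sumtriples} is less than $2$, a contradiction.
\end{proof}

\begin{proposition}\label{cubic}
A configuration with $K=\{0,1,2,3\}$ is lopsided in each of the following cases:
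\begin{enumerate}[label=\alph*)]
\item at most one arc is wide and all $\beta_k<2\pi/3$;
\item at most two arcs are wide and all $\beta_k<2\pi/5$;
\item all $\beta_k<\pi/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we have
\begin{equation}\label{ineq}
\begin{aligned}
\beta_0+2\beta_1+\beta_2&<2\pi,&\qquad 2\beta_0+4\beta_1+2\beta_2+\beta_3&<3\pi,\\
2\beta_0+3\beta_1+\beta_3&<2\pi,&\qquad 4\beta_0+6\beta_1+3\beta_2+2\beta_3&<5\pi.
\end{aligned}
\end{equation}
Indeed, read column by column, the largest coefficients are $2,3,4,6$, the sums of the two largest are $3,5,6,10$, and the sums of all coefficients are $4,6,9,15$. For the same reason \eqref{ineq} holds with $\beta_0,\dots,\beta_3$ in reverse order.

We apply \eqref{gale} with $Lt=(t_0-2t_1+t_2,\ t_1-2t_2+t_3)$, measuring angles in units of $\pi/2$. Put $s_k=1-\beta_k/\pi$ and $Z=\{Lt:|t_k|<s_k\}$. It is enough to prove that $Z+4\ZZ^2=\RR^2$. The set $Z$ is an open polygon with sides parallel to $(1,0)$, $(-2,1)$, $(1,-2)$ and $(0,1)$. Hence
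$$Z=\{(x,y):|x|<a,\ |y|<b,\ |2x+y|<c,\ |x+2y|<e\},$$
where
$$a=s_0+2s_1+s_2,\quad b=s_1+2s_2+s_3,\quad c=2s_0+3s_1+s_3,\quad e=s_0+3s_2+2s_3.$$
The inequalities \eqref{ineq} and their reversals say that
\begin{equation}\label{abce}
a,b>2,\qquad c,e>4,\qquad 2a+b+c>12,\qquad 3a+2c+e>20,
\end{equation}
and that the last two inequalities remain true when $(a,c)$ is interchanged with $(b,e)$.

Suppose that $(x,y)\notin Z+4\ZZ^2$. This set is periodic and symmetric about $0$, so we may assume that $x,y\geq0$ and $x+y\leq4$. We examine three points, none of which lies in $Z$.

\textbf{The point $(x,y)$.} Interchanging the two coordinates if necessary, we have $x\geq a$ or $2x+y\geq c$. In both cases $2x+y>4$.

\textbf{The point $(x-4,y)$.} Here $|2x+y-8|<4<c$ and $|x+2y-4|\leq4<e$. Therefore
\begin{equation}\label{alt}
x\leq4-a\qquad\text{or}\qquad y\geq b.
\end{equation}
In both cases $x<2<a$. So the first point must have given $2x+y\geq c$.

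\textbf{The point $(x,y-4)$.} Here $|x|<a$ and $|2x+y-4|\leq4<c$. Therefore $y\leq4-b$ or $x+2y\leq8-e$. In both cases $y<2<b$, so \eqref{alt} gives $x\leq4-a$.

If $y\leq4-b$, then $c\leq2x+y\leq12-2a-b$. If $x+2y\leq8-e$, then $2c\leq3x+(x+2y)\leq20-3a-e$. Both conclusions contradict \eqref{abce}.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{table}
Let $d,N\geq1$ and $0\leq\beta<\pi$. An exceptional polynomial of degree $d$ and size $N$ with $\beta$-sectorial coefficients exists if and only if $d\geq2$, $N\geq5$ and $\beta\geq\beta(d,N)$, where $\beta(d,N)$ is given by the table
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
&N=5&N=6&N\geq7\\ \hline
d=2&2\pi/3&\pi/2&\pi/2\\
d=3&2\pi/3&2\pi/5&\pi/3\\
d\geq4&0&0&0
\end{array}
$$
When such a polynomial exists, it can be chosen with real coefficients.
\end{theorem}

\begin{proof}
($\Leftarrow$) Use Example \ref{extremal} for $d=2,3$, and Example \ref{quartic} multiplied by $\lambda^{d-4}$ for $d\geq4$. To increase the size, add diagonal entries $-\lambda^2$ if $d=2$, and $\lambda^d$ if $d\geq3$. The numerical range remains $\CC$, the coefficients remain in the same sectors, and their common kernel remains trivial. By Proposition \ref{kernel} the new polynomial is exceptional.

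($\Rightarrow$) Take a configuration given by Theorem \ref{model}a), and let $f$ be the number of its wide arcs. Then $|K|+f\leq N$, $|K|\leq d+1$ and all $\beta_k\leq\beta$. Proposition \ref{three} shows that $|K|\geq3$, so $d\geq2$.

\textbf{Case $|K|=3$.} For the exponents $j<k<l$, Proposition \ref{three} gives $\beta_j+2\beta_k+\beta_l\geq2\pi$. Hence $\beta\geq\pi/2$. Since $\beta<\pi$, we also get $f\geq2$, so $N\geq5$. If $N=5$, then $f=2$ and $3\beta\geq2\pi$. Thus $\beta\geq\beta(2,N)\geq\beta(d,N)$.

\textbf{Case $|K|=4$.} Now $d\geq3$. By Proposition \ref{four} we have $f\geq1$, so $N\geq5$. Nothing more is needed if $d\geq4$. If $d=3$, then $K=\{0,1,2,3\}$ and $f\leq N-4$. Parts a), b) and c) of Proposition \ref{cubic} give $\beta\geq\beta(3,N)$ for $N=5$, $N=6$ and $N\geq7$, respectively.

\textbf{Case $|K|\geq5$.} Then $d\geq4$ and $N\geq5$, as required.
\end{proof}

The case $\beta=0$, together with Example \ref{quartic}, gives the exact range of Proposition 4.1 of \cite{KP22}.

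\begin{corollary}
The implication ``$W(P)=\CC$ $\Rightarrow$ there is a common isotropic vector'' holds for all polynomials of degree $d$ and size $N$ with semidefinite coefficients if and only if $d\leq3$ or $N\leq4$.
\end{corollary}

\begin{remark}
The assumption $\beta<\pi$ cannot be dropped, even in sizes $2,3,4$. For $d,N\geq2$ the polynomial
$$\lambda^{d-2}\left(\begin{bmatrix}\lambda^2&\lambda\\ \lambda&1\end{bmatrix}\oplus I_{N-2}\right)$$
has Hermitian, and thus $\pi$-sectorial, coefficients. Its determinant vanishes identically and two of its coefficients add up to $I$, so it is exceptional. In particular, after multiplying it by $i$, we see that Theorem 2.2 of \cite{KP22} extends to no degree above one.
\end{remark}

\section{Matrix polynomials with prescribed signs}\label{signs}

Fix $d\geq1$ and signs $\epsilon=(\epsilon_0,\dots,\epsilon_d)\in\{-1,1\}^{d+1}$. Let $\mathcal P(\epsilon,\beta)$ be the class of polynomials $\sum_{j=0}^d\lambda^jA_j$, of any size, such that $W(\epsilon_jA_j)\subset S_\beta$ for all $j$. Zero coefficients are allowed. For $\beta=0$ the condition means that $\epsilon_jA_j\geq0$.

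The \emph{word of sign changes} is $u=u_1\dots u_d$, where $u_j=1$ if $\epsilon_j\neq\epsilon_{j-1}$ and $u_j=0$ otherwise. A \emph{factor} of $u$ is a block of consecutive letters. The word is \emph{balanced} if in any two factors of equal length the numbers of ones differ by at most one. Its \emph{least period} is the smallest $q\geq1$ such that $u_{j+q}=u_j$ for $1\leq j\leq d-q$. We put
$$h_0=0,\qquad h_j=u_1+\dots+u_j,\qquad \Omega(\alpha)=\max_{0\leq j\leq d}(j\alpha-h_j)-\min_{0\leq j\leq d}(j\alpha-h_j).$$

Balanced words are the finite factors of Sturmian words, see Chapter 2 of \cite{Lot02}. Their connection with codings of a rotation by two half-circles appears in the work of Rote \cite{Rot94}. The next proposition is a form of known facts about digital straight segments (compare \cite{DS84}), and we prove it for completeness. The first step of the proof follows \cite{Lot02}.

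\begin{proposition}\label{width}
If $u$ is balanced and has least period $q$, then $\min_{\alpha\in\RR}\Omega(\alpha)=1-1/q$, and the minimum is attained at $\alpha=h_q/q$.
\end{proposition}

\begin{proof}
For a nonempty factor $x$ let $|x|$ be its length and $\rho(x)$ its proportion of ones. We claim that
$$|\rho(x)-\rho(y)|<\frac1{|x|}+\frac1{|y|}$$
for all nonempty factors $x,y$. This is clear if $|x|=|y|$. If $|x|>|y|$, write $x=x'x''$ with $|x'|=|y|$. By induction on $|x|+|y|$,
$$|\rho(x)-\rho(y)|<\frac{|y|}{|x|}\cdot\frac1{|y|}+\frac{|x''|}{|x|}\Big(\frac1{|x''|}+\frac1{|y|}\Big)=\frac1{|x|}+\frac1{|y|}.$$
So the finitely many open intervals with centres $\rho(x)$ and radii $1/|x|$ meet pairwise, and therefore have a common point $\alpha$. It satisfies $|(l-k)\alpha-(h_l-h_k)|<1$ for all $k<l$. Hence $\Omega(\alpha)<1$.

The function $\Omega$ is continuous and tends to infinity as $|\alpha|\to\infty$. Now let $\alpha$ be a point where it is minimal, and put $e_j=j\alpha-h_j$. If the maximum and the minimum of the $e_j$ were each attained only once, then $\Omega$ would be affine and nonconstant near $\alpha$. So one of the two extreme values is attained twice, say $e_k=e_l$ with $k<l$. Then $\alpha=(h_l-h_k)/(l-k)$, and its reduced denominator $n$ satisfies $n\leq l-k\leq d$.

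All the $e_j$ belong to $\frac1n\ZZ$, and $e_0,\dots,e_{n-1}$ are distinct. Since $\Omega(\alpha)<1$, this gives $\Omega(\alpha)=1-1/n$. Moreover, each difference $e_{j+n}-e_j$ is an integer of modulus less than $1$, so it vanishes. As $u_j=\alpha-(e_j-e_{j-1})$, the number $n$ is a period of $u$. Also $e_n=e_0=0$, that is, $\alpha=h_n/n$.

It remains to exclude $q<n$. In that case $\eta=q\alpha-h_q$ is nonzero, and $e_{j+q}-e_j=\eta$ for $0\leq j\leq d-q$. Since $q<l-k$, we get $e_{k+q}=e_k+\eta$ and $e_{l-q}=e_l-\eta$. These two numbers lie on opposite sides of the extreme value $e_k=e_l$, which is impossible.
\end{proof}

\begin{theorem}\label{words}
Let $0\leq\beta<\pi$, and let $u$ be the word of sign changes of $\epsilon$.
\begin{enumerate}[label=\alph*)]
\item Suppose that $u$ is balanced and has least period $q$. Then $\mathcal P(\epsilon,\beta)$ contains an exceptional polynomial if and only if $\beta\geq\pi/q$. If $\beta<\pi/q$ and $P\in\mathcal P(\epsilon,\beta)$ has no common isotropic vector, then $W(P)$ is disjoint from the ray $\{re^{i\pi h_q/q}:r>0\}$.
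\item Suppose that $u$ is not balanced. Then already $\mathcal P(\epsilon,0)$ contains an exceptional polynomial, which can be chosen diagonal and of size at most $8$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $P$ by $-P$ if necessary, we assume that $\epsilon_0=1$. Then $\epsilon_j=e^{i\pi h_j}$.

a) Let $\beta<\pi/q$ and $\alpha=h_q/q$. By Proposition \ref{width}, the numbers $\pi(j\alpha-h_j)$ lie in an interval of length $\pi-\pi/q<\pi-\beta$. Hence there is $\psi$ such that
$$|\pi(j\alpha-h_j)+\psi|<\frac{\pi-\beta}2,\qquad j=0,\dots,d.$$
For $\lambda=re^{i\pi\alpha}$ with $r>0$, each term $e^{i\psi}\lambda^jx^*A_jx$ is therefore zero or has a positive real part. So $x^*P(\lambda)x=0$ forces $x^*A_jx=0$ for all $j$. This proves the claim about the ray, and shows that there is no exceptional polynomial.

Now let $\beta\geq\pi/q$. Consider the configuration with $K=\{0,\dots,d\}$, $\phi_j=\pi h_j$ and $\beta_j=\beta$, and suppose that \eqref{lop} has a solution. Since $\phi_j\equiv-\phi_j\pmod{2\pi}$, we may change the signs of $\theta,\psi$ and all $t_j$ simultaneously. So we can assume that $0\leq\theta\leq\pi$. We have
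$$t_j-t_{j-1}\equiv\theta-\pi u_j\pmod{2\pi},\qquad |t_j-t_{j-1}|<\pi,\qquad|\theta-\pi u_j|\leq\pi,$$
so the congruence is an equality. Thus $t_j=t_0+j\theta-\pi h_j$, and
$$\pi\,\Omega(\theta/\pi)=\max_jt_j-\min_jt_j<\pi-\beta\leq\pi(1-1/q).$$
This contradicts Proposition \ref{width}. By Theorem \ref{model}b), the polynomial $\bigoplus_{j=0}^d\epsilon_j\lambda^jR_\beta\in\mathcal P(\epsilon,\beta)$ is exceptional.

b) Choose factors
$$x=u_{k+1}\dots u_{k+m},\qquad y=u_{l+1}\dots u_{l+m}$$
such that $y$ has at least two more ones than $x$, with $m$ as small as possible. Then $m\geq2$. Deleting the first letters of both factors, or the last letters of both, must reduce the excess to at most one. Hence $x=0x'0$ and $y=1y'1$, where the possibly empty words $x'$ and $y'$ contain the same number $\nu$ of ones. With $\sigma=(-1)^\nu$ we obtain
$$\epsilon_{n+m}=\sigma\epsilon_n,\qquad \epsilon_{n+m-1}=\sigma\epsilon_{n+1}\qquad\text{for }n\in\{k,l\},$$
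while $\epsilon_k\epsilon_{k+1}=1$ and $\epsilon_l\epsilon_{l+1}=-1$.

Let $K$ consist of the numbers $n,\ n+1,\ n+m-1,\ n+m$ for $n\in\{k,l\}$, and let $\Gamma_j=\{\epsilon_j\}$. Suppose that this configuration is lopsided. Then for some $\theta,\psi$ the numbers $c_j=\cos(j\theta+\psi)$ satisfy $\epsilon_jc_j>0$ for $j\in K$. So the product
$$\Pi_n=(c_n+\sigma c_{n+m})(c_{n+1}+\sigma c_{n+m-1})$$
is positive for $n=k$ and negative for $n=l$. On the other hand, with $F=\cos$ if $\sigma=1$ and $F=\sin$ if $\sigma=-1$, the sum-to-product formulas give
$$\Pi_n=4\,F\Big(\frac{m\theta}2\Big)\,F\Big(\frac{(m-2)\theta}2\Big)\,F\Big(\Big(n+\frac m2\Big)\theta+\psi\Big)^2.$$
Only the square depends on $n$, so $\Pi_k$ and $\Pi_l$ cannot have opposite signs. Thus the configuration is not lopsided. By Theorem \ref{model}b), the polynomial $\diag(\epsilon_j\lambda^j)_{j\in K}$ is exceptional, and $|K|\leq8$.
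\end{proof}

For $d=2$ the words $00$, $11$, $01$ and $10$ are all balanced. The corresponding rays have arguments $0$, $\pi$, $\pi/2$ and $\pi/2$, in agreement with the four cases in the proof of Proposition 4.1 of \cite{KP22}. In general, the number of balanced binary words of length $d$ is $1+\sum_{k=1}^d(d+1-k)\varphi(k)$, where $\varphi$ is Euler's function \cite{Lip82,Mig91}. Each word comes from two sign patterns, so we obtain the following count.

\begin{corollary}
The class $\mathcal P(\epsilon,0)$ contains no exceptional polynomial for exactly
$$2+2\sum_{k=1}^d(d+1-k)\varphi(k)$$
of the $2^{d+1}$ sign patterns $\epsilon$. This number is asymptotic to $2d^3/\pi^2$ as $d\to\infty$.
\end{corollary}

\begin{remark}
For $d=4$ the only unbalanced words are $0011$ and $1100$. So the signs of Example \ref{quartic}, their reversal and the negatives of these two are the only patterns which admit an exceptional quartic with semidefinite coefficients. We do not know whether the bound $8$ in Theorem \ref{words}b) is optimal. By Theorem \ref{table}, no pattern admits an exceptional polynomial with semidefinite coefficients of size less than $5$.
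\end{remark}

\begin{thebibliography}{MMW21}

\bibitem[DS84]{DS84}
Leo Dorst and Arnold W.~M. Smeulders.
\newblock Discrete representation of straight lines.
\newblock {\em IEEE Trans. Pattern Anal. Mach. Intell.}, 6(4):450--463, 1984.

\bibitem[DT15]{DT15}
Adrian Dumitrescu and Csaba~D. T\'oth.
\newblock Problems on track runners.
\newblock arXiv:1508.07289, 2015.

\bibitem[FJ15]{FJ15}
Jens Forsg{\aa}rd and Petter Johansson.
\newblock On the order map for hypersurface coamoebas.
\newblock {\em Ark. Mat.}, 53:79--104, 2015. arXiv:1205.2014.

\bibitem[Hru20]{Hru20}
Pavel Hrube\v{s}.
\newblock On the distribution of runners on a circle.
\newblock arXiv:1906.02511, version of 2020.

\bibitem[KP22]{KP22}
Vadym Koval and Patryk Pagacz.
\newblock Matrix pencils with the numerical range equal to the whole complex plane.
\newblock arXiv:2205.05051, 2022.

\bibitem[Lip82]{Lip82}
E.~P. Lipatov.
\newblock A classification of binary collections and properties of homogeneity classes.
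\newblock {\em Problemy Kibernet.}, 39:67--84, 1982.

\bibitem[Lot02]{Lot02}
M.~Lothaire.
\newblock {\em Algebraic Combinatorics on Words}, volume~90 of {\em Encyclopedia of Mathematics and its Applications}.
\newblock Cambridge University Press, 2002.

\bibitem[LR94]{LR94}
Chi-Kwong Li and Leiba Rodman.
\newblock Numerical range of matrix polynomials.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 15(4):1256--1265, 1994.

\bibitem[Mig91]{Mig91}
Filippo Mignosi.
\newblock On the number of factors of {S}turmian words.
\newblock {\em Theoret. Comput. Sci.}, 82(1):71--84, 1991.

\bibitem[MMW21]{MMW21}
Christian Mehl, Volker Mehrmann, and Micha{\l} Wojtylak.
\newblock Matrix pencils with coefficients that have positive semidefinite {H}ermitian part.
\newblock arXiv:2108.05566, 2021.

\bibitem[Rot94]{Rot94}
G\"unter Rote.
\newblock Sequences with subword complexity $2n$.
\newblock {\em J. Number Theory}, 46(2):196--213, 1994.

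\end{thebibliography}

\end{document}
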